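\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Bias}{\mathtt{Bias}}
\newcommand{\Var}{\mathtt{Variance}}
\newcommand{\bias}{\mathtt{bias}}
\newcommand{\var}{\mathtt{var}}

\title{On the Error Bounds for Random Features Regression with SGD:\\ A Short Proof by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Suykens and Cevher bounded the bias and the variance of random features (RF) regression trained by averaged stochastic gradient descent (SGD), for constant and polynomially decaying step-sizes. We give a short proof of both bounds, with explicit constants. It rests on the elementary inequality that a noiseless SGD step dissipates energy. Summed forward in time, the inequality bounds the bias. Summed backward in time along an adjoint sequence, it bounds the variance in the under- and over-parameterized regimes at once. No covariance matrix of the iterates is formed, and nothing is diagonalized. We also carry out the expectation over the random features in full, including the rare features for which the step-size is too large.
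\end{abstract}

\section{Introduction}

The RF model \cite{rr} is a two-layer network whose first layer is drawn at random and then frozen. It is a standard test case for how the risk depends on the number of features $m$ and the number of samples $n$. Liu, Suykens and Cevher \cite{lsc} studied this model under one pass of averaged SGD with step-sizes $\gamma_t=\gamma_0t^{-\zeta}$, $\zeta\in[0,1)$. Their main result \cite[Theorems 1 and 2]{lsc} is that, if $\gamma_0\lesssim 1/(r'\Tr(\widetilde\Sigma_m))\sim\mathcal O(1)$, then
\begin{equation}\label{eq:lsc}
\Bias\lesssim\gamma_0r'n^{\zeta-1}\|f^*\|^2,\qquad
\Var\lesssim\gamma_0r'\tau^2
\begin{cases}
mn^{\zeta-1}, & m\le n,\\
1+n^{\zeta-1}+n/m, & m>n.
\end{cases}
\end{equation}
Here $f^*$ is the best predictor in the model, $\tau$ is the noise level, $r'\ge1$ is a fourth moment constant, and $\widetilde\Sigma_m$ is the expected feature covariance. Their proof introduces four auxiliary processes, splits the risk into six terms, and uses twelve lemmas. We reprove \eqref{eq:lsc} and make three contributions.

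First, we bound the variance by the same telescoping sum that classically bounds the bias, applied to a sequence that runs backward in time. The quantity $D$ to be estimated then satisfies $D\le2\sqrt{\Gamma D}$, where $\Gamma=\sum_{t\le n}1/\gamma_t$. This is the main simplification.

Second, the schedule enters only through $\Gamma$ and the bound $\gamma_t\le\gamma_0$. Decaying step-sizes therefore need no extra work.

Third, we treat the deterministic step-size condition rigorously. The estimates in \cite{lsc} assume a condition on $\gamma_0$ that depends on the random features and holds with high probability. Since \eqref{eq:lsc} concerns expectations, and SGD can diverge when that condition fails, the exceptional event must be estimated too.

The only outside results we use are two textbook facts on Gaussian matrices, stated in Appendix~\ref{app:cov}. They serve only for this last step.

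\section{Related work and problem setting}

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preccurlyeq$ for the positive semi-definite order. The symbol $\lesssim$ hides a constant independent of $n$, $m$ and $d$.

\subsection{Related work}

{\bf Averaged SGD for least squares:} The analysis of averaging goes back to Ruppert and to Polyak and Juditsky \cite{pj}. For fixed features and a constant step-size $\gamma$, the rates $\|f^*\|^2/(\gamma n)$ and $\tau^2m/n$ are due to Bach and Moulines \cite{bm}. Dieuleveut and Bach \cite{db} treat Hilbert spaces and decaying step-sizes. Zou et al.\ \cite{zou} obtain finer bounds in terms of the whole spectrum. The proof in \cite{lsc} builds on \cite{db,zou}.

{\bf Simplified analyses:} The works closest to ours concern fixed features and a constant step-size. Jain et al.\ \cite{jain} give a short proof through the stationary covariance of the iterates. Kahal\'e \cite[Lemma B.2]{kahale} bounds the covariance of the iterates directly from the one-step inequality. Meterez et al.\ \cite{meterez} recover the bounds of \cite{zou} for Gaussian inputs by tracking the diagonal of this covariance in an eigenbasis. Section~\ref{sec:tech} compares these arguments with ours and lists what we borrow.

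\subsection{Problem setting}

{\bf RF least squares regression:} Let $(x_t,y_t)$, $t=1,\dots,n$, be independent copies of a square-integrable pair $(x,y)\in\R^d\times\R$. Let $W\in\R^{m\times d}$ be independent of the data, with independent $\mathcal N(0,1)$ entries. For an activation $\sigma$ applied entrywise, put
\[
\varphi(x)=\frac{1}{\sqrt m}\,\sigma\Big(\frac{Wx}{\sqrt d}\Big),\qquad
\Sigma_m=\E_x[\varphi(x)\varphi(x)^\top],\qquad
\widetilde\Sigma_m=\E_W\Sigma_m,\qquad
\Sigma_d=\E[xx^\top],
\]
and $\|v\|_\Sigma^2=\langle v,\Sigma_mv\rangle$. Given $W$, let $\theta^*$ be the least-norm minimizer of $\E_{x,y}(y-\langle\theta,\varphi(x)\rangle)^2$. Write $f^*=\langle\theta^*,\varphi(\cdot)\rangle$ and $\varepsilon=y-f^*(x)$. The normal equation is
\begin{equation}\label{eq:normal}
\E_{x,y}[\varepsilon\,\varphi(x)]=0 .
\end{equation}

{\bf SGD with averaging:} Put $\varphi_t=\varphi(x_t)$ and $\varepsilon_t=y_t-f^*(x_t)$. From $\theta_0=0$, SGD computes $\theta_t=\theta_{t-1}+\gamma_t(y_t-\langle\theta_{t-1},\varphi_t\rangle)\varphi_t$. A bar denotes the average over $t=0,\dots,n-1$, and the output is $\bar\theta_n$. With the symmetric matrices $A_t=I-\gamma_t\varphi_t\varphi_t^\top$, define as in \cite{lsc}
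\[
\eta^\bias_t=A_t\eta^\bias_{t-1},\quad\eta_0^\bias=\theta^*,\qquad\qquad
\eta^\var_t=A_t\eta^\var_{t-1}+\gamma_t\varepsilon_t\varphi_t,\quad\eta^\var_0=0 .
\]
The quantities in \eqref{eq:lsc} are $\Bias=\E_WB(W)$ and $\Var=\E_WV(W)$, where
\[
B(W)=\E\big[\|\bar\eta_n^\bias\|_\Sigma^2\,\big|\,W\big],\qquad
V(W)=\E\big[\|\bar\eta_n^\var\|_\Sigma^2\,\big|\,W\big].
\]
Since $\theta_t-\theta^*=\eta_t^\var-\eta_t^\bias$, the excess risk $\E\|\bar\theta_n-\theta^*\|_\Sigma^2$ is at most $2(\Bias+\Var)$. It equals $\Bias+\Var$ when $\E[\varepsilon\mid x,W]=0$. For another starting point, take $\eta_0^\bias=\theta^*-\theta_0$.

\section{Main results}

\subsection{Assumptions}

We keep the numbering of \cite{lsc} and name the constants. Conditions that involve $W$ hold for almost every $W$.

\begin{assumption}\label{as:dim}
$c\le d/n,\,m/n\le C$, and $\|x\|^2\le Kd$ almost surely, for constants $c,C,K>0$.
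\end{assumption}
\begin{assumption}\label{as:norm}
$\|\theta^*\|$ is at most a constant, denoted by $\|f^*\|$.
\end{assumption}
\begin{assumption}\label{as:lip}
$\sigma$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:four}
$\E_x[\|\varphi(x)\|^2\varphi(x)\varphi(x)^\top]\preccurlyeq r'\Tr(\Sigma_m)\Sigma_m$ for a constant $r'\ge1$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\E_{x,y}[\varepsilon^2\varphi(x)\varphi(x)^\top]\preccurlyeq\tau^2\Sigma_m$ for a constant $\tau$.
\end{assumption}

\noindent{\bf Remark:} Both Assumptions~\ref{as:dim} and~\ref{as:four} are imposed in \cite{lsc}, but \emph{either one} suffices here. The fourth moment condition of \cite{lsc} is displayed for all positive semi-definite test matrices after averaging over $W$, and is used in the proofs for fixed $W$. Ours is the fixed-$W$ form with the identity as test matrix. Under Assumption~\ref{as:dim} we need no form of it. We keep it because it also covers unbounded data and arbitrary $m$.

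\subsection{Properties of covariance operators}

The feature distribution enters through a single number $R$.

\begin{lemma}\label{lem:R}
Under Assumption~\ref{as:lip} and one of Assumptions~\ref{as:dim} and~\ref{as:four}, there is a function $R=R(W)\ge0$ with
\begin{equation}\label{eq:R}
\Tr(\Sigma_m)\le R^2,\qquad \E_x[\|\varphi(x)\|^2\varphi(x)\varphi(x)^\top]\preccurlyeq R^2\Sigma_m .
\end{equation}
It is $\ell$-Lipschitz in $W$ for the Frobenius norm and has mean at most $\mu$, where
\begin{align*}
\mu&=|\sigma(0)|+L\sqrt K\,\big(1+\sqrt{d/m}\big), & \ell^2&=L^2K/m &&\text{under Assumption~\ref{as:dim},}\\
\mu&=\big(r'\Tr(\widetilde\Sigma_m)\big)^{1/2}, & \ell^2&=r'L^2\|\Sigma_d\|/(md) &&\text{under Assumption~\ref{as:four}.}
\end{align*}
\end{lemma}

\begin{lemma}[Dissipation]\label{lem:diss}
Fix $W$ such that \eqref{eq:R} holds and $\gamma_0R^2\le1$. If $z$ is a square-integrable random vector independent of $x_t$, then
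\[
\gamma_t\,\E\|z\|_\Sigma^2\le\E\|z\|^2-\E\|A_tz\|^2 .
\]
\end{lemma}

\subsection{Results for error bounds}

Set
\[
\Gamma=\sum_{t=1}^n\frac1{\gamma_t}\le\frac{n^{1+\zeta}}{\gamma_0},\qquad\qquad \kappa=2\max\{\mu^2,\,n\ell^2\}.
\]
The core of the paper is the following statement for fixed features.

\begin{proposition}\label{prop}
Fix $W$ such that \eqref{eq:R} holds and $\gamma_0R^2\le1$. Then $B(W)\le\Gamma\|\theta^*\|^2/n^2$ and, under Assumption~\ref{as:noise},
\[
V(W)\le\gamma_0\tau^2\min\Big\{\frac{4m\Gamma}{n^2},\ \Tr(\Sigma_m)\Big\}.
\]
\end{proposition}

Averaging over $W$ gives the two theorems.

\begin{theorem}[Bias]\label{thm:bias}
Under the hypotheses of Lemma~\ref{lem:R} and Assumption~\ref{as:norm}, if $\gamma_0\le1/(16\kappa)$ and $\zeta\in[0,1)$, then
\[
\Bias\le\frac{3}{\gamma_0}\,n^{\zeta-1}\|f^*\|^2 .
\]
\end{theorem}

\begin{theorem}[Variance]\label{thm:var}
Under the hypotheses of Lemma~\ref{lem:R} and Assumption~\ref{as:noise}, if $\gamma_0\le1/(16\kappa)$ and $\zeta\in[0,1)$, then
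\[
\Var\le\tau^2\min\big\{6\,mn^{\zeta-1},\ 35\,\kappa\gamma_0\big\}.
\]
\end{theorem}

\noindent{\bf Remark:} These theorems contain \eqref{eq:lsc}, as we now check.

\emph{i) Step-size.} Under Assumption~\ref{as:dim}, $\kappa$ is bounded in terms of $\sigma(0),L,K,c,C$. So the hypothesis $\gamma_0\lesssim1/(r'\Tr(\widetilde\Sigma_m))\sim\mathcal O(1)$ implies ours once its hidden constant is small, which \cite[Appendix F.2]{lsc} also requires. Under Assumption~\ref{as:four}, we have $\Tr(\widetilde\Sigma_m)\le2\sigma(0)^2+2L^2\|\Sigma_d\|$. Hence $\kappa\lesssim r'$ for every $m\ge1$ if, as in \cite{lsc}, $d\gtrsim n$ and $\|\Sigma_d\|\lesssim1$. In this case our condition is exactly $\gamma_0\le1/(32r'\Tr(\widetilde\Sigma_m))$ as soon as $md/n\ge L^2\|\Sigma_d\|/\Tr(\widetilde\Sigma_m)$.

\emph{ii) Bias.} For a fixed $\gamma_0$, Theorem~\ref{thm:bias} is the first bound in \eqref{eq:lsc}. The constant hidden there must depend on $\gamma_0$, because $B(W)\to\|\theta^*\|_\Sigma^2$ as $\gamma_0\to0$. The bounds on the terms $\mathtt{B2}$ and $\mathtt{B3}$ in \cite{lsc} carry the same factor $1/\gamma_0$ as ours.

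\emph{iii) Variance.} The second entry of the minimum gives the case $m>n$ of \eqref{eq:lsc}, without the terms $n^{\zeta-1}+n/m$. The first entry gives the rate $mn^{\zeta-1}$ with an absolute constant. Under Assumption~\ref{as:dim} the case $m\le n$ of \eqref{eq:lsc} even holds uniformly in $\gamma_0$, by the second entry and $mn^{\zeta-1}\ge c$.

\section{Proof outline and discussion}

\subsection{Proof outline}

{\bf Bias:} Along $\eta_t^\bias$, the right side of Lemma~\ref{lem:diss} telescopes. Cauchy--Schwarz then bounds the average.

{\bf Variance:} Fix a direction $v$ and run the recursion backward with a constant input: $p_n=0$ and $p_{t-1}=A_tp_t+v$. The vector $p_t$ measures how a perturbation at time $t$ affects $n\langle v,\bar\eta_n^\var\rangle$. It depends only on later samples, so the noise contributions are orthogonal. Their total variance is at most $\gamma_0\tau^2D$, where $D=\sum_t\gamma_t\E\|p_t\|_\Sigma^2$. This is exactly the sum that Lemma~\ref{lem:diss} controls.

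{\bf Random features:} When $\gamma_0R^2>1$, the errors grow by a factor of at most $e^{2n\gamma_0R^2}$. The Gaussian tail of $R$ outweighs this growth.

\subsection{Discussion on techniques}\label{sec:tech}

The proof in \cite{lsc} replaces $\varphi_t\varphi_t^\top$ first by $\Sigma_m$ and then by $\widetilde\Sigma_m$, and estimates the error of each replacement. This calls for the spectrum of $\widetilde\Sigma_m$, operators acting on matrices, and integral estimates for the schedule. We make neither replacement.

The shortest variance proof that we can assemble from \cite{jain,kahale,meterez} needs three steps beyond Lemma~\ref{lem:diss}. One bounds the matrix $\E[\eta_t\eta_t^\top]$ through its recursion. One expands the risk into a double sum over times and expresses $\E[\eta_s\eta_t^\top]$ through the mean dynamics $I-\gamma\Sigma_m$. One then sums a matrix geometric series, using commutation and trace inequalities. For decaying step-sizes the powers must also be replaced by products. In Appendix~\ref{app:var} these steps give way to two scalar telescoping sums. There is no matrix recursion or double sum, and the mean dynamics never appear. We do not recover the finer spectral bounds of \cite{zou,meterez}, which \eqref{eq:lsc} does not need.

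Several ingredients are classical. Lemma~\ref{lem:diss} and its use for the bias are standard \cite{bm,jain,kahale}, and energy inequalities for this recursion are familiar in adaptive filtering \cite{hsk}. Writing the averaged error as a weighted sum of the noise terms goes back to \cite{pj}, and the recursion for $p_t$ is the usual adjoint equation of a linear system. The step we have not found in earlier work is to apply the dissipation inequality to these random weights and let the result bound itself.

\section{Conclusion}

The bias and variance bounds of \cite{lsc} follow from one inequality, summed in the two directions of time, together with Gaussian concentration for the features. Like \eqref{eq:lsc}, our results are upper bounds only. Since the decreasing term $n/m$ can be dropped, its presence in \eqref{eq:lsc} does not by itself show that the variance of one-pass SGD has a peak at $m=n$.

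\appendix
\bigskip
\noindent Appendix~\ref{app:cov} proves the two lemmas. Appendices~\ref{app:bias} and~\ref{app:var} prove Proposition~\ref{prop}; there $W$ is fixed and $\E$ is over the samples. Appendix~\ref{app:avg} deduces the theorems.

\section{Results on covariance operators}\label{app:cov}

We use two facts about the standard Gaussian matrix $W\in\R^{m\times d}$.
\begin{itemize}
\item[(G1)] $\E\|W\|\le\sqrt m+\sqrt d$ \cite[Theorem 7.3.1]{ver}.
\item[(G2)] If $F$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathbb P\big(F(W)>\E F(W)+\ell u\big)\le e^{-u^2/2}$ for all $u\ge0$ \cite[Theorem 5.6]{blm}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Under Assumption~\ref{as:dim}, take $R=|\sigma(0)|+L\sqrt{K/m}\,\|W\|$. Then $\|\varphi(x)\|\le R$ almost surely, which gives \eqref{eq:R}. The value of $\ell$ follows from $\|\cdot\|\le\|\cdot\|_F$, and that of $\mu$ from (G1).

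Under Assumption~\ref{as:four}, take $R=(r'\Tr(\Sigma_m))^{1/2}=(r'\E_x\|\varphi(x)\|^2)^{1/2}$. Then \eqref{eq:R} holds, and Jensen's inequality gives $\mu$. By the triangle inequality in $L^2$,
\[
|R(W)-R(W')|^2\le\frac{r'L^2}{md}\,\E_x\|(W-W')x\|^2\le\ell^2\|W-W'\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
By \eqref{eq:R} and $\gamma_tR^2\le1$,
\[
\E A_t^2=I-2\gamma_t\Sigma_m+\gamma_t^2\,\E[\|\varphi_t\|^2\varphi_t\varphi_t^\top]\preccurlyeq I-\gamma_t\Sigma_m .
\]
By independence, $\E\|A_tz\|^2=\E\langle z,(\E A_t^2)z\rangle$, and the claim follows.
\end{proof}

\section{Proof for $\Bias$}\label{app:bias}

Apply Lemma~\ref{lem:diss} to $z=\eta_{t-1}^\bias$, for which $A_tz=\eta_t^\bias$. Summing over $t$ gives $\sum_{t=1}^n\gamma_t\E\|\eta_{t-1}^\bias\|_\Sigma^2\le\|\theta^*\|^2$. By Cauchy--Schwarz,
\[
n^2B(W)=\E\Big\|\sum_{t=1}^n\eta_{t-1}^\bias\Big\|_\Sigma^2\le\Gamma\sum_{t=1}^n\gamma_t\,\E\|\eta^\bias_{t-1}\|_\Sigma^2\le\Gamma\|\theta^*\|^2 .
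\]
This is the first claim of Proposition~\ref{prop}. \qed

\section{Proof for $\Var$}\label{app:var}

Write $\eta_t=\eta_t^\var$. Fix a unit vector $e\in\R^m$, put $v=\Sigma_m^{1/2}e$, and define
\[
p_n=0,\qquad p_{t-1}=A_tp_t+v\quad(t=n,\dots,1),\qquad D=\sum_{t=1}^n\gamma_t\,\E\|p_t\|_\Sigma^2 .
\]
The vector $p_t$ depends only on the samples after time $t$, so Lemma~\ref{lem:diss} applies to $z=p_t$. In particular $\E\|A_tp_t\|^2\le\E\|p_t\|^2$, and backward induction gives
\begin{equation}\label{eq:p}
(\E\|p_t\|^2)^{1/2}\le(n-t)\|v\| .
\end{equation}
Thus $D$ is finite.

{\bf The variance is controlled by $D$.} Since $A_t$ is symmetric,
\[
\langle p_t,\eta_t\rangle-\langle p_{t-1},\eta_{t-1}\rangle=\gamma_t\varepsilon_t\langle\varphi_t,p_t\rangle-\langle v,\eta_{t-1}\rangle .
\]
Summing over $t=1,\dots,n$, with $\eta_0=p_n=0$, gives
\[
n\langle v,\bar\eta_n\rangle=\sum_{t=1}^n\gamma_t\varepsilon_t\langle\varphi_t,p_t\rangle .
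\]
Condition on the samples after time $t$. This fixes $p_t$ and all terms of index greater than $t$. The $t$-th term then has mean zero by \eqref{eq:normal}, and second moment at most $\gamma_t^2\tau^2\|p_t\|_\Sigma^2$ by Assumption~\ref{as:noise}. So the terms are orthogonal, and
\begin{equation}\label{eq:VD}
n^2\,\E\langle v,\bar\eta_n\rangle^2\le\gamma_0\tau^2D .
\end{equation}

{\bf $D$ bounds itself.} Sum Lemma~\ref{lem:diss} with $z=p_t$ and $A_tz=p_{t-1}-v$. Then shift the index, use $p_n=0$, and drop the term $-\E\|p_0-v\|^2$:
\begin{equation}\label{eq:D}
D\le\sum_{t=1}^n\E\big(\|p_t\|^2-\|p_{t-1}-v\|^2\big)
\le\sum_{t=1}^{n-1}\E\big(\|p_t\|^2-\|p_t-v\|^2\big)
\le2\sum_{t=1}^{n-1}\E\langle v,p_t\rangle .
\end{equation}
Since $\langle v,p_t\rangle=\langle e,\Sigma_m^{1/2}p_t\rangle\le\|p_t\|_\Sigma$, Cauchy--Schwarz turns \eqref{eq:D} into $D\le2\sqrt{\Gamma D}$, that is, $D\le4\Gamma$. Inserting \eqref{eq:p} into \eqref{eq:D} instead gives $D\le n^2\|v\|^2$. Hence, by \eqref{eq:VD},
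\[
\E\langle e,\Sigma_m^{1/2}\bar\eta_n\rangle^2\le\gamma_0\tau^2\min\Big\{\frac{4\Gamma}{n^2},\ \langle e,\Sigma_me\rangle\Big\}.
\]
Summing over the $m$ coordinate vectors $e$ proves the second claim of Proposition~\ref{prop}. \qed

\section{Proof of Theorems~\ref{thm:bias} and~\ref{thm:var}}\label{app:avg}

Put $a=\gamma_0R^2$. Proposition~\ref{prop} covers the event $\{a\le1\}$, so it remains to estimate the contribution of $\{a>1\}$.

{\bf Growth when $a>1$.} Fix such a $W$. By \eqref{eq:R}, $\|z\|_\Sigma\le R\|z\|$ for all $z$, and $\E\|\gamma_t\varphi_t\varphi_t^\top z\|^2\le a^2\E\|z\|^2$ for $z$ independent of $x_t$. So $A_t$ multiplies the $L^2$ norm of such a $z$ by at most $1+a$. Under Assumption~\ref{as:noise}, the $L^2$ norm of $\gamma_t\varepsilon_t\varphi_t$ is at most $\gamma_0\tau R=\tau a/R$. The two recursions therefore give
\[
(\E\|\eta_t^\bias\|_\Sigma^2)^{1/2}\le R(1+a)^t\|\theta^*\|,\qquad
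(\E\|\eta_t^\var\|_\Sigma^2)^{1/2}\le\tau a\sum_{k=0}^{t-1}(1+a)^k\le\tau(1+a)^t .
\]
Averaging over $t\le n-1$ and using $R^2=a/\gamma_0$, we get
\begin{equation}\label{eq:crude}
B(W)\le\frac{\|\theta^*\|^2}{\gamma_0}\,e^{2na},\qquad V(W)\le\tau^2e^{2na}.
\end{equation}

{\bf The tail of $R$.} Let $U=(R-\E R)_+/\ell$, with $U=0$ if $\ell=0$. By (G2), $\mathbb P(U^2>s)\le e^{-s/2}$ for $s\ge0$. Integrating this tail gives $\E U^2\le2$ and $\E e^{U^2/4}\le2$. With $Z=n+U^2$,
\[
R^2\le2\mu^2+2\ell^2U^2\le\frac{\kappa Z}{n},\qquad\text{and so}\qquad\Tr(\widetilde\Sigma_m)\le\E R^2\le3\kappa .
\]
Let $\delta=\kappa\gamma_0\le1/16$, so that $na\le\delta Z$. On $\{a>1\}$ we have $Z>n/\delta$, and hence $2na\le Z/8\le Z/4-n/(8\delta)$. Therefore
\begin{equation}\label{eq:tail}
\E_W\big[e^{2na}\mathbf 1_{\{a>1\}}\big]\le2e^{n/4-n/(8\delta)}\le2e^{-n/(16\delta)}\le\frac{32\kappa\gamma_0}{n}\le\frac2n .
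\end{equation}

{\bf Combining the two events.} Use Proposition~\ref{prop} with $\Gamma\le n^{1+\zeta}/\gamma_0$ on $\{a\le1\}$, and \eqref{eq:crude} with \eqref{eq:tail} on $\{a>1\}$. This yields
\begin{align*}
\Bias&\le\frac{\|f^*\|^2}{\gamma_0}\Big(n^{\zeta-1}+\frac2n\Big)\le\frac{3}{\gamma_0}\,n^{\zeta-1}\|f^*\|^2,\\
\Var&\le\tau^2\min\{4mn^{\zeta-1},\,3\kappa\gamma_0\}+\tau^2\min\Big\{\frac2n,\,32\kappa\gamma_0\Big\}
\le\tau^2\min\{6mn^{\zeta-1},\,35\kappa\gamma_0\},
\end{align*}
which are Theorems~\ref{thm:bias} and~\ref{thm:var}. \qed

\end{document}
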